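# The Possible Regret Rates of Online Saddle Point and Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with knapsacks and online matrix games when an adversary picks the data of each round from a known finite list. For ordinary regret, finite problems have only four minimax rates: $0$, $\sqrt T$, $T^{2/3}$ and $T$. We determine which exponents occur under budget constraints. With full information, some finite knapsack problem has minimax regret $T^{\alpha+o(1)}$ if and only if $\alpha=1$, or $\alpha\in[0,1/2]$ is the limit of a computable sequence of rationals. With bandit feedback the same holds with $2/3$ in place of $1/2$. Thus $T^{1/\pi}$ and $T^{3/5}$ occur, and so do exponents that no algorithm can compute. For $\alpha\ge1/2$ we prove the same classification for matrix games with bandit feedback, when saddle point regret and individual regret must be kept small together. The numbers of actions, resources and outcomes in our constructions are bounded by absolute constants.

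## 1 Introduction

This paper concerns two problems studied by Rivera Cardoso, Wang and Xu [19]: *online matrix games* (OMG) and *online convex optimization with knapsacks* (OCOwK). They showed that two players who act jointly can match the value of the aggregate game. They also showed that this is in general incompatible with sublinear individual regret. They noted a similar obstacle for OCOwK, and observed that restrictions on the payoffs can remove it. We ask which regret rates such restrictions can produce.

We use the most basic restriction. There is a known finite set $\Omega$ of *outcomes* with rational data, and Nature fixes an arbitrary sequence of $T$ outcomes.

In an OMG instance, the outcomes are $d_1\times d_2$ matrices. In round $t$ the players jointly choose a cell $(i_t,j_t)$ and observe only its entry $u_t=A_t(i_t,j_t)$. Let $V(A)=\min_x\max_y x^\top Ay$ be the value of $A$ in mixed strategies. The *regret* of a play is the largest of the saddle point regret (SP-regret) and the two individual regrets:
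$$
\Bigl|\sum_t u_t-V\Bigl(\sum_t A_t\Bigr)\Bigr|,\qquad
\sum_t u_t-\min_i\sum_t A_t(i,j_t),\qquad
\max_j\sum_t A_t(i_t,j)-\sum_t u_t. \tag{1}
$$

In an OCOwK instance, there are $d$ arms and $m$ resources with budgets $\rho T$, where $\rho\in\mathbb Q_{>0}^m$. An outcome gives each arm a nonnegative reward and a nonnegative consumption vector. Both are always zero for a *null arm*. We extend them to linear functions $r_t,c_t$ on the simplex $\Delta_d$. The regret is $r^*-\mathrm{Rew}$, where
$$
r^*=\max_{x\in\Delta_d}\Bigl\{\sum_t r_t(x):\ \sum_t c_t(x)\le\rho T\Bigr\},\qquad
\mathrm{Rew}=\sum_t r_t(x_t)\,\mathbb I\Bigl[\sum_{s\le t}c_s(x_s)\le\rho T\Bigr].
$$
With *full information*, the learner chooses $x_t\in\Delta_d$ and then sees the outcome. With *bandit feedback*, it pulls one arm and sees only that arm's reward and consumption.

In each model, the *minimax regret* $R_T$ is the infimum, over randomized algorithms that know the instance and $T$, of the largest expected regret on any sequence. Constant sequences show that $R_T\ge0$. An instance has *exponent* $\alpha$ if $1+R_T=T^{\alpha+o(1)}$.

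For ordinary regret, the classification theorem of partial monitoring [3, 12] says that a finite problem has exponent $0$, $1/2$, $2/3$ or $1$, whatever its feedback structure. Our goal is the corresponding theorem for the problems above.

### 1.1 Main Contributions

Let $\mathbb L$ be the set of *limit computable* reals, that is, the limits of convergent computable sequences of rationals. This set is countable. It contains all computable numbers and also some uncomputable ones, such as Chaitin's constant.

**Theorem 1.**

(a) *The exponents of OCOwK instances with full information form exactly the set $(\mathbb L\cap[0,1/2])\cup\{1\}$.*

(b) *The exponents of OCOwK instances with bandit feedback form exactly the set $(\mathbb L\cap[0,2/3])\cup\{1\}$.*

(c) *The exponents $\alpha\ge1/2$ of OMG instances form exactly the set $(\mathbb L\cap[1/2,2/3])\cup\{1\}$.*

*All these exponents are attained by instances whose numbers of actions, resources and outcomes are bounded by an absolute constant.*

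One feature of the classical picture survives: there is a gap below linear regret. Moreover, an instance that admits sublinear regret with full information also admits it with bandit feedback (§4). The exponent can change with the feedback, however, which never happens for multi-armed bandits without budgets.

Below the gap, the only restriction is the one forced by having a finite description. This is our main result. From a program that approximates $\alpha$, we build a list of matrices with which Nature can carry out a computation (§5). A longer computation lets Nature test the learner more strictly, but takes more rounds. The program controls this trade-off, and the trade-off determines the exponent. We apply the construction to OMG in §6 and to OCOwK in §7. It also shows that no algorithm can compute the exponent of a given instance.

## 2 Literature Review

SP-regret was introduced in [19] and studied further in [18]. These papers give $\tilde O(\sqrt T)$ bounds with full information, a $\tilde O(T^{5/6})$ bound on the expected gap with bandit feedback, and the impossibility result mentioned above. Later work [23, 24] avoids the impossibility by changing the performance measure.

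Mannor, Tsitsiklis and Yu [16] showed that the best feasible action in hindsight is in general unattainable. For bandits with knapsacks, the stochastic case has $\tilde O(\sqrt T)$ regret when budgets are linear in $T$ [2], and the adversarial case is usually studied through competitive ratios [10]. The min-max regret used in our proofs is a global cost in the sense of [8]; see also [14].

Finite partial monitoring was classified in [3, 12], and feedback graphs in [1]. The closest result to ours is due to Lattimore [11]. He obtains every exponent in $[1/2,1]$ using *infinitely* many outcomes, and the exponent $4/7$ in a finite game under Rustichini's notion of regret. We know of no earlier finite problem whose minimax regret has an irrational exponent.

Several ingredients are borrowed.

- Section 4 adapts approachability arguments of Blackwell [5], Vieille [22], and Bernstein and Shimkin [4].
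- Nature's threat to stop the game comes from the impossibility proof in [19].
- The lower bound for costly observations follows [7].
- Checking string equality by matrix products is a classical technique for probabilistic automata. Rote [20] gives its history.

Velner [21] simulates counter machines in mean-payoff games on graphs, and also moves a quantity back and forth between two coordinates. Our problems have no graph of states. Approachability is known to be NP-hard to check [15]. Finally, the form of Theorem 1 is inspired by characterizations of entropies and growth rates of subshifts of finite type [9, 17].

## 3 Preliminaries

We write $y^+=\max\{y,0\}$, $e_i$ for unit vectors, and $\mathbf 1$ for the all-ones vector. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance. "With high probability" means with probability $1-O(1/T)$.

Suppose a learner plays mixed rows $x_1,x_2,\dots$ against matrices $A_1,A_2,\dots$. The *load* of column $j$ at time $t$ is $\sum_{s\le t}x_s^\top A_se_j$. Let $h_t$ be the largest load, and abbreviate $V=V(\sum_{t\le T}A_t)$. We call $h_T-V$ the *min-max regret*. In an OMG instance it is at most the sum of the first and third quantities in (1), and so at most twice the regret.

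We use the inequalities of Azuma, Bernstein and Freedman, and three further standard facts.

**Online gradient ascent** [25]. Given vectors $b_t$ one at a time, gradient ascent with step $\eta$ chooses points $y_t$ in the Euclidean unit ball, each before seeing $b_t$, such that
$$
\Bigl\|\sum_t b_t\Bigr\|_2\le\sum_t\langle y_t,b_t\rangle+\frac1{2\eta}+\frac\eta2\sum_t\|b_t\|_2^2. \tag{2}
$$

**Exponential weights** [6]. For a fixed number of experts with bounded payoffs, sample from exponential weights with rate $T^{-1/2}$. Then the expected *absolute* difference between the total payoff and that of the best expert is $O(\sqrt T)$. Indeed, the softmax potential is within $O(\sqrt T)$ of the maximum, and each of its increments is within $O(T^{-1/2})$ of the expected payoff.

**Queue machines** [13]. A queue machine has finitely many states and symbols. In each step it removes the front symbol of its queue. Depending on that symbol and its state, it then changes state and appends a word. Such machines simulate Turing machines while keeping the queue nonempty.

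We fix a universal one with three distinguished states *up*, *down* and *tick*. From any program that emits an infinite sequence of these signals, one can compute an initial queue on which this machine runs forever and enters the distinguished states in that order.

## 4 Restrictions on the Exponent

We first show that no exponents other than those in Theorem 1 are possible.

**Theorem 2.** *Every OMG or OCOwK instance satisfies one of the following.*

(i) *$R_T=\Omega(T)$, even with full information.*

(ii) *$R_T=O(T^{2/3}\sqrt{\ln T})$ with bandit feedback and, for OCOwK, $R_T=O(\sqrt T)$ with full information.*

*If an instance has an exponent, then that exponent lies in $\mathbb L$.*

Both problems fit one scheme. There is a finite set $I$ of actions, which are cells or arms. An outcome $\omega$ is a table with one entry per action. There is a vector $g(x,\omega)$, bilinear in $x\in\Delta_I$ and $\omega$, and a Lipschitz function $\Lambda\ge0$ on the convex hull of $\{g(i,\omega):i\in I,\omega\in\Omega\}$. The *loss* of a play is $T\Lambda\bigl(\frac1T\sum_tg(x_t,\omega_t)\bigr)$.

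For OMG, $g((i,j),A)$ lists the entry $A(i,j)$, row $i$, column $j$, and $A$. The loss is the maximum in (1).

For OCOwK, $g(i,\omega)$ lists entry $i$ of $\omega$, and $\omega$. The loss is the maximum of $0$, the shortfall $r^*-\sum_tr_t(x_t)$, and the overshoots $\sum_tc_{t,j}(x_t)-\rho_jT$. Here $r^*/T$ is Lipschitz in the average table: if the entries change by a small $\epsilon$, mixing in the null arm with weight $\epsilon/\min_j\rho_j$ restores feasibility.

Consider the auxiliary $n$-round game in which Nature moves first and may use averaged outcomes $\tilde\omega_k\in\operatorname{conv}\Omega$. Its value is
$$
v_n=\max_{\tilde\omega_1}\min_{\tilde x_1}\cdots\max_{\tilde\omega_n}\min_{\tilde x_n}\ \Lambda\Bigl(\frac1n\sum_{k=1}^ng(\tilde x_k,\tilde\omega_k)\Bigr).
$$

**Lemma 1.**

(a) *If some $v_n>0$, every deterministic algorithm has loss $\Omega(T)$ on some sequence.*

(b) *If $v_T=0$, a deterministic algorithm with full information has loss $O(\sqrt T)$.*

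(c) *Let $v_T=0$. Suppose that in each round, independently with probability $T^{-1/3}$, a uniformly random entry of $\omega_t$ is revealed. From these observations one can choose distributions $x_t$ whose loss is $O(T^{2/3}\sqrt{\ln T})$ with high probability.*

*Proof.* (a) Nature uses $n$ blocks of $\lfloor T/n\rfloor$ rounds. It follows its optimal auxiliary strategy, treating the algorithm's average action in block $k$ as $\tilde x_k$. In block $k$ it draws independent outcomes with mean $\tilde\omega_k$. The differences $g(x_t,\omega_t)-g(x_t,\tilde\omega_k)$ are bounded martingale differences. So the expected loss is at least $v_nT-O(\sqrt T)$.

(b), (c) In case (b) let $\hat\omega_t=\omega_t$. In case (c) let $\hat\omega_t$ be the table containing the revealed entry, if any, multiplied by $|I|T^{1/3}$, with zeros elsewhere. This is an unbiased estimate of $\omega_t$.

The algorithm maintains a virtual play of the auxiliary game and runs gradient ascent on
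$$b_t=g(x_t,\hat\omega_t)-g(\tilde x_t,\tilde\omega_t).$$
In round $t$ it takes a saddle point $(x_t,\tilde\omega_t)$ of $\langle y_t,g(x,\omega)\rangle$ on $\Delta_I\times\operatorname{conv}\Omega$, with $x$ minimizing. It lets $\tilde x_t$ be the optimal reply to $\tilde\omega_t$ in the virtual play. The virtual play then has loss zero, and
$$
\langle y_t,g(x_t,\omega_t)\rangle\le\langle y_t,g(x_t,\tilde\omega_t)\rangle\le\langle y_t,g(\tilde x_t,\tilde\omega_t)\rangle .
$$
In case (b), inequality (2) with $\eta=T^{-1/2}$ gives $\|\sum_tb_t\|_2=O(\sqrt T)$. The claim follows because $\Lambda$ is Lipschitz.

In case (c), with high probability there are $O(T^{2/3})$ observations, so $\sum_t\|b_t\|_2^2=O(T^{4/3})$. The martingale differences $g(x_t,\hat\omega_t-\omega_t)$ have size and conditional variance $O(T^{1/3})$. By Freedman's inequality, their sum and the sum of their inner products with $y_t$ are both $O(T^{2/3}\sqrt{\ln T})$ with high probability. Now apply (2) with $\eta=T^{-2/3}$. ∎

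*Proof of Theorem 2.* Suppose some $v_n>0$, and consider an algorithm with expected regret at most $R$. For OCOwK, modify it to play the null arm after its first budget violation. Replace its action in each round by the mean action given the past outcomes.

The result is deterministic. For a fixed sequence the loss is convex in the actions, and for OCOwK the shortfall and overshoots are affine. Hence its loss is at most $R+O(1)$. Lemma 1(a) gives (i).

Suppose all $v_n=0$. With bandit feedback, play a uniformly random action with probability $T^{-1/3}$, and otherwise sample from the $x_t$ of Lemma 1(c). With high probability, exploration and sampling change $\sum_tg$ by $O(T^{2/3})$. This proves (ii) for OMG.

For OCOwK, in either feedback model, let $E$ be our bound on the loss plus these errors. Mix the null arm into each $x_t$ with weight $E/(T\min_j\rho_j)$. This removes the overshoot and costs $O(E)$ in reward, which proves (ii).

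Finally, with bandit feedback $R_T$ is the value of a finite zero-sum game with rational payoffs, so it is computable. With full information, round the weights of non-null arms down to multiples of $1/T$. This lowers consumption and costs $O(1)$ in reward, so the value of a finite game approximates $R_T$ to within $O(1)$. In both cases $\ln(1+R_T)/\ln T$ is computable up to $o(1)$. ∎

## 5 Online Matrix Games That Run a Program

### 5.1 Encoding an Exponent in Matrix Products

A *system* consists of nonnegative rational $D\times D$ matrices $M_1,\dots,M_K$ with column sums at most $1$, a vector $\pi\in\mathbb N^D$, vectors $\phi,\zeta\in\mathbb Q^D$, and a rational $\lambda\in(0,1]$. For a word $w=a_1\cdots a_\ell$, put $M_w=M_{a_\ell}\cdots M_{a_1}$ and $z_w=M_w\pi$. We require that for every word, including the empty one,
$$
\phi^\top z_w=\lambda^{|w|},\qquad \varepsilon(w):=\lambda^{-|w|}\,\zeta^\top z_w\ge0 .
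$$
For $\delta\in(0,1]$ define
$$
\beta(\delta)=\sup_w\ \lambda^{|w|}\,(\delta-\varepsilon(w))^+ .
$$

A *scenario* is a word $w$ and a positive integer $N$ such that $s=N\lambda^{-|w|}$ is an integer and $sz_v$ is integral for every prefix $v$ of $w$. Its *duration* is $2N+s+2|w|s\|\pi\|_1$. The function $\beta$ will govern our upper bounds, and scenarios will give our lower bounds.

**Lemma 2.** *Let $\gamma\in\{1,2\}$ and $\alpha\in\mathbb L\cap[0,\frac\gamma{\gamma+1}]$. There is a system, with $D$ and $K$ bounded by absolute constants, such that:*

(a) *$\inf_{\delta\in(0,1]}\bigl(\delta^{-\gamma}+T\beta(\delta)\bigr)\le T^{\alpha+o(1)}$.*

(b) *If $\alpha>0$, then for every large $T$ there is a scenario $(w,N)$ of duration at most $T$ with*
$$
|w|=O(\ln T),\qquad N^{\gamma/(\gamma+1)}\ge T^{\alpha-o(1)},\qquad N\varepsilon(w)\le\tfrac1{64}N^{\gamma/(\gamma+1)} .
$$

*Proof.* If $\alpha=\gamma/(\gamma+1)$, take $D=K=1$, $M_1=\pi=\phi=\lambda=1$ and $\zeta=0$. Then $\beta(\delta)=\delta$, which gives (a). The empty word with $N=\lfloor T/3\rfloor$ gives (b).

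Otherwise write
$$\alpha=\frac{\gamma\mu}{1+(\gamma+1)\mu},\qquad \mu\in\mathbb L,\quad \mu\ge0 .$$
Fix an integer $k\ge\max\{\mu,1\}$ and a computable sequence of rationals $\theta_n\in[0,1]$ tending to $\mu/k$.

*The program.* Let $P$ be the number of ups minus the number of downs so far, and let $Q$ be the number of ticks. For $n=1,2,\dots$, the program computes $\theta_n$, emits a tick, and then moves $P$ monotonically to $\lfloor n\theta_n\rfloor$. Run it on the universal queue machine. Throughout the run $0\le P\le Q$. Moreover $Q\to\infty$ and $P/Q\to\mu/k$.

*The letters.* Regard the machine's state as a second queue with one entry. There are three kinds of letters.

- An *instruction* names a state and a symbol. It pops them from the two queues and pushes the new state and word that the machine prescribes.
- A *flush* names one state or one symbol, and only pops it.
- Two *padding* letters, marked and plain, do not touch the queues.

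For any word $w$ and each queue $i\in\{1,2\}$, form two strings. The first is the initial content followed by everything pushed. The second is everything popped. Encode them as integers $U_i$ and $U_i'$, using nonzero digits in a fixed base.

Let $n_0$ count the instructions and flushes in $w$, $n_1$ the marked letters, and $n_2$ the plain letters. Read $P$ and $Q$ off the instructions. Let $E$ count the pairs consisting of a flush and a later instruction. Define the nonnegative integer
$$
\Pi(w)=(U_1-U_1')^2+(U_2-U_2')^2+E+(n_1-Pn_0)^2+(n_1+n_2-Qn_0)^2 .
$$

Suppose $\Pi(w)=0$, and let $w$ have $t$ instructions. They precede all flushes. We claim that they are the first $t$ steps of the true run. If the first $i<t$ are correct, then each pushed string begins with the symbols popped so far, followed by the current nonempty queue. The pushed and popped strings are equal, so the next instruction names the true state and front symbol. This proves the claim.

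It follows that $n_0$ equals $t+1$ plus the queue length at time $t$, that $|w|=n_0(1+Q)$, and that $n_1=Pn_0$. Conversely, for each $t$ there is such a word $w_t$. In one step $n_0$ and $Q$ change by $O(1)$, and both tend to infinity. Hence
$$
|w_t|\to\infty,\qquad |w_{t+1}|/|w_t|\to1,\qquad kn_1(w_t)/|w_t|\to\mu . \tag{3}
$$

*The matrices.* Keep $U_i,U_i',E,n_0,n_1,n_2$ and the numbers of flushes, ups, downs and ticks in twelve registers. Appending a letter acts on them by an affine map with nonnegative integer coefficients. It therefore acts on their monomials of degree at most $4$ by a nonnegative integer matrix.

Multiply all these matrices by a power of two $\lambda<1$ small enough to make their column sums at most $1$. Add one coordinate that starts at $1$, is multiplied by $\lambda^{1+k}$ by the marked letter, and by $\lambda$ by every other letter. Let $\pi$ be the initial vector. Let $\phi$ select the constant monomial, and let $\zeta$ select $\Pi$ plus the added coordinate. This is a system with
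$$\varepsilon(w)=\Pi(w)+\lambda^{kn_1(w)} .$$

*Proof of (a).* Fix $\mu'>\mu$. If $\varepsilon(w)<\delta$, then $\Pi(w)=0$. By (3), $\varepsilon(w)$ is then at least a positive constant times $\lambda^{\mu'|w|}$. Thus $\beta(\delta)=O(\delta^{1+1/\mu'})$. The choice $\delta=T^{-\mu'/(1+(\gamma+1)\mu')}$ gives the bound $O(T^{\gamma\mu'/(1+(\gamma+1)\mu')})$. Let $\mu'\downarrow\mu$.

*Proof of (b).* Put $\ell_t=|w_t|$. By (3), $\varepsilon_t:=\varepsilon(w_t)=\lambda^{(\mu+o(1))\ell_t}$. Let $N_t=(64\varepsilon_t)^{-(\gamma+1)}$, so that the last inequality in (b) is an equality.

For large $t$, the power of two $N_t\varepsilon_t$ is an integer. Then $N_t\lambda^{-\ell_t}$ is a multiple of $\lambda^{-\ell_t-kn_1(w_t)}$, which clears all denominators. So $(w_t,N_t)$ is a scenario, and its duration $T_t$ satisfies
$$
T_t=\lambda^{-(1+(\gamma+1)\mu+o(1))\ell_t},\qquad N_t^{\gamma/(\gamma+1)}=T_t^{\alpha+o(1)} .
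$$
Take the largest $t$ with $T_t\le T$. By (3), $\ln T<\ln T_{t+1}=(1+o(1))\ln T_t$. ∎

### 5.2 The Games

Fix a system and set
$$B=\|\phi\|_\infty+\|\zeta\|_\infty,\qquad L=2B(1+\|\pi\|_1),\qquad C=\max\{4BD,5\}.$$

We describe the matrices through *registers* that start at zero. An outcome and a row change the registers by fixed amounts. Each column is a linear form in the registers, and its matrix entry is the change in that form. The load of a column is then the current value of its form.

Nature controls the registers $X,Y\in\mathbb R^D$ and $N,S\in\mathbb Z$.

| Outcome | Effect | Type |
|---|---|---|
| idle | no change | none |
| coin$(\xi)$, $\xi=\pm1$ | add $1$ to $N$ and $\xi$ to $S$ | none |
| supply | add $\pi$ to $X$ | $0$ |
| read$(a,i)$, $a\le K$, $i\le D$ | subtract $e_i$ from $X$, add $M_ae_i$ to $Y$ | $a$ |
| return$(i)$, $i\le D$ | subtract $e_i$ from $Y$, add $e_i$ to $X$ | $0$ |

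A row is a pair $(\sigma,\tau)\in\{-1,0,1\}^{K+1}\times\{-1,1\}$. The vector $\sigma$ drives registers $p_0,\dots,p_K$. In a round of type $q$, the register $p_q$ changes by $L\min\{\sigma_q,0\}$, and every other $p_{q'}$ changes by $L\sigma_{q'}$. In rounds without a type they do not change. In particular, **$p_q$ cannot increase in a round of type $q$.**

The sign $\tau$ drives a register $G$ that changes only in coin rounds. Each application will specify its update, together with two linear forms $\chi_+,\chi_-$. Their maximum $\chi$ measures the learner's error on the coins. The columns are

$$
\begin{aligned}
&\text{(C1)} && 0,\qquad -CX_i,\qquad -CY_i && (i\le D),\\
&\text{(C2)} && C\bigl(N-\phi^\top(X+Y)\bigr),\\
&\text{(C3)} && p_0-p_a-2B\,\mathbf 1^\top X,\qquad p_a-p_0-2B\,\mathbf 1^\top Y && (1\le a\le K),\\
&\text{(C4)} && \chi_\pm-\zeta^\top(X+Y)-p_0 .
\end{aligned}
$$

Let $C\nu\ge0$ be the largest of the forms (C1) and (C2). These do not depend on the row, so $V\ge C\nu$.

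Column (C4) tests the error against a tolerance. By multiplying out a word $w$, Nature sets the tolerance to $\varepsilon(w)$ per coin. Column (C2) charges it $\lambda^{-|w|}$ supply rounds per coin for doing so. The learner can enlarge the tolerance by raising $p_0$, but (C3) allows this only when Nature departs from exact multiplication. The next two lemmas make both sides precise.

**Lemma 3.** *Let $\delta\in(0,1]$. There is a rule for choosing $\sigma$, using only the past outcomes without the coin signs, such that at the end of every play:*

- *the columns (C3) are at most $C\nu+4L$;*
- *the columns (C4) are at most $(\chi-\delta N)+\nu+T\beta(\delta)+2L$.*

*Proof.* Let $f=\delta\phi-\zeta$, and define $\psi(z)=\sup_wf^\top M_wz$ for $z\in\mathbb R^D$. Since $\|M_w^\top f\|_\infty\le B$, the function $\psi$ is $B$-Lipschitz in $\|\cdot\|_1$. It is subadditive, and
$$
\psi(0)=0,\qquad \psi(z)\ge f^\top z,\qquad\psi(M_az)\le\psi(z),\qquad\psi(\pi)^+=\beta(\delta).
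$$
Let $M_0$ be the identity, let $n$ be the number of supply rounds so far, and put
$$\psi_q=\psi(M_qX+Y)-n\beta(\delta).$$
Each $\psi_q$ changes by at most $L$ per round. It does not increase in a round of type $q$: a read or return of that type leaves $M_qX+Y$ unchanged, and a supply round is covered by subadditivity.

Choose $\sigma_q=1$ if $p_q\le\psi_q$, and $\sigma_q=-1$ otherwise. In the first case $p_q-\psi_q$ changes by an amount in $[0,2L]$. In the second it changes by an amount in $[-2L,0]$. Hence $|p_q-\psi_q|\le2L$ at all times.

By the definition of $\nu$, we have $\|X\|_1\le\mathbf 1^\top X+2D\nu$, and likewise for $Y$. Also
$$
\psi_0-\psi_a\le2B\|X\|_1,\qquad
\psi_a-\psi_0\le\psi(M_aX+Y)-\psi(M_aX+M_aY)\le2B\|Y\|_1 .
$$
So the columns (C3) are at most $4BD\nu+4L$. The larger column of (C4) equals
$$
(\chi-\delta N)+\delta\bigl(N-\phi^\top(X+Y)\bigr)+\bigl(f^\top(X+Y)-p_0\bigr).
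$$
The second term is at most $\nu$. The third is at most $T\beta(\delta)+2L$. ∎

A scenario $(w,N)$ defines the following sequence of outcomes.

1. There are $N$ coins.
2. There are $N$ further rounds, which are idle except in §7.3.
3. There are $s$ supply rounds, after which $X=s\pi$.
4. For each letter $a$ of $w$ in turn, a block of outcomes read$(a,\cdot)$ brings $X$ to zero. A block of returns then brings $Y$ to zero.

The integrality condition makes these blocks exact. Each has at most $s\|\pi\|_1$ rounds, so the sequence fits within the duration. We call the end of step 3 and the end of each block a *checkpoint*.

At a checkpoint, $X,Y\ge0$ and $X+Y=sz_v$ for a prefix $v$ of $w$. Hence $\nu=0$ and $\zeta^\top(X+Y)\ge0$. A fixed mixed row with $\sigma=0$ that makes $\chi\le0$ therefore makes all of (C1)–(C4) nonpositive.

**Lemma 4.** *Take a scenario of duration at most $T$, and draw its coins from any distribution. Suppose the aggregate game has value at most $0$ at every checkpoint. If a learner has expected min-max regret at most $R$ on every sequence, then at the last checkpoint*
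$$\mathbb E\chi\le N\varepsilon(w)+(2|w|+1)R .$$

*Proof.* Nature could play idle from any checkpoint onward. This would not affect the earlier play, so the expected largest load at each checkpoint is at most $R$.

After the supply rounds $p_0\le0$. Before a read block for the letter $a$ we have $Y=0$, so (C3) gives $\mathbb Ep_a\le\mathbb Ep_0+R$. During the block $p_a$ does not increase. After it $X=0$, so (C3) gives $\mathbb Ep_0\le\mathbb Ep_a+R$. During the return block $p_0$ does not increase.

Thus $\mathbb Ep_0\le2|w|R$ at the last checkpoint. There $\zeta^\top(X+Y)=N\varepsilon(w)$, and (C4) gives the claim. ∎

### 5.3 Estimating a Sum of Hidden Coins

In both bandit constructions, the learner sees a coin only if it has chosen to *inspect* that round, and each coin round adds $\tau$ to $G$.

**Lemma 5.**

(a) *For $\delta\in(0,1]$ and $T\ge2$, there is a rule for inspecting and choosing $\tau$ that inspects $O(\delta^{-2}\ln^2T)$ coins in expectation and has $\mathbb E(|S-G|-\delta N)^+\le6$.*

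(b) *Suppose the first $N$ rounds are coins, and on every coin sequence the learner inspects at most $R\ge1$ of them in expectation. Then for some distribution of the coins,*
$$\mathbb E|S-G|\ge\frac N{12\sqrt R}-\sqrt N .$$

*Proof.* (a) Let $J=6\delta^{-2}\ln T$. While $j-1$ coins have occurred, inspect each round independently with probability $\kappa_j=\min\{1,J/j\}$. Let $\hat S$ be the sum of the inspected coins, with the $j$th divided by $\kappa_j$. Play $\tau=1$ if $\hat S\ge G$, and $\tau=-1$ otherwise.

Let $N$ be the final number of coins. At any time, $\hat S-S$ is a sum of at most $N$ independent centered terms, each with absolute value and variance at most $N/J$. Bernstein's inequality bounds the probability that $|\hat S-S|>\delta N$ by $2e^{-3\delta^2J/8}\le2T^{-2}$. So with probability at least $1-2/T$ this never happens.

On that event, $\tau$ has the sign of $S-G$ whenever $|S-G|>\delta N$. Hence $|S-G|\le\delta N+2$ throughout. Off the event, $|S-G|\le2T$.

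(b) Let the coins be independent with mean $\eta$ or $-\eta$, each with probability $1/2$, where $\eta=1/(3\sqrt R)$. One inspection contributes at most $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$ to the relative entropy between the two laws of the learner's view. By the chain rule the total is at most $1/3$. By Pinsker's inequality the total variation distance is below $1/2$.

So with probability at least $1/4$, the sign of $G$ fails to identify the bias. In that case $G$ is at distance at least $\eta N$ from the mean of $S$ given the bias. The expected distance of $S$ from that mean is at most $\sqrt N$. ∎

## 6 SP-Regret and Individual Regret under Bandit Feedback

**Theorem 3.** *For every $\alpha\in(\mathbb L\cap[1/2,2/3])\cup\{1\}$, some OMG instance has exponent $\alpha$.*

*Proof.* For $\alpha=1$ we use the matrices of [19]:
$$
A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad A'=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad 0 .
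$$
After $n=\lfloor T/2\rfloor$ copies of $A$, the loads are $(a,-a)$ for some $a$. Nature continues either with zeros, or with $n$ copies of $A'$ and then zeros. Both aggregate games have value $0$. The min-max regrets are at least $-a$ and $a+n$, so one of them has expectation at least $n/2$.

For $\alpha\le2/3$, take the system of Lemma 2 with $\gamma=2$. A coin round adds $\tau$ to $G$, and $\chi_\pm=\pm(S-G)$. For each column in (C1) and (C2), add a *copy* whose form has the extra term $S-3N$. A copy agrees with its original outside coin rounds. In a coin round it reveals $\xi$ and pays $2$ or $4$ less.

Finally, add a constant to all entries of each matrix, using the same constant for the two coins. Choose the constants far enough apart that any entry identifies the outcome up to the coin sign. This changes none of the regrets, and we compute with the original entries.

*Upper bound.* The players use the following algorithm.

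> **Algorithm 1** (parameter $\delta$). In each round:
> 1. Choose $\sigma$ by Lemma 3 and $\tau$ by Lemma 5(a). Play the row $(\sigma,\tau)$.
> 2. Draw a column of (C1) or (C2) by exponential weights on their loads.
> 3. Play its copy if Lemma 5(a) calls for an inspection. Otherwise play the column itself.

The columns played do not depend on the row, so the row player's individual regret is zero. By the bound on exponential weights and Lemma 5(a),
$$\mathbb E\Bigl|\sum_tu_t-C\nu\Bigr|=O(\sqrt T+\delta^{-2}\ln^2T).$$
A copy never has a larger load than its original. So Lemmas 3 and 5(a) give $\mathbb Eh_T-C\nu\le T\beta(\delta)+O(1)$.

Each of $p_0,\dots,p_K,G$ ends between the two values it would have if its coordinate of the row were always $-1$ or always $1$. A fixed product distribution on rows therefore reproduces all the final loads. Hence $C\nu\le V\le h_T$.

It follows that all three regrets are at most $|\sum_tu_t-C\nu|+h_T-C\nu$. Lemma 2(a) and $\alpha\ge1/2$ give $R_T\le T^{\alpha+o(1)}$.

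*Lower bound.* Fix an algorithm, and let $R$ be one plus twice its worst expected regret. Then $R$ bounds its expected min-max regret. Take the scenario of Lemma 2(b).

In a coin round, column (C2) pays $C$ and does not reveal the sign. Every other column pays at most $C-2$, and we count playing it as an inspection. If Nature idles after the coins, then $V\ge CN$, so the SP-regret is at least the number of inspections. Thus Lemma 5(b) applies.

The fixed mixed row with $\sigma=0$ and $\mathbb E\tau=S/N$ has $\chi=0$. So the value at each checkpoint is at most $0$, and Lemma 4 applies too. Together the two lemmas give
$$
\frac N{12\sqrt R}-\sqrt N\le\frac{N^{2/3}}{64}+(2|w|+1)R . \tag{4}
$$
For large $N$, either $R\ge N^{2/3}$, or (4) gives $(2|w|+1)R\ge N^{2/3}/16$. In both cases $R\ge T^{\alpha-o(1)}$. ∎

## 7 Online Convex Optimization with Knapsacks

### 7.1 Reduction from a Matrix Game

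In [19], Lagrangian duality turns OCOwK into a saddle point problem. We need a reduction in the opposite direction that preserves regret up to an additive constant.

**Lemma 6.** *Take a finite set of rational $d_1\times d_2$ matrices with a common zero column. There is an OCOwK instance with $2d_1+1$ arms and $d_2-1$ resources, and a map from arms to rows, such that:*

(a) *The regret of any play is at least the min-max regret of the corresponding rows.*

(b) *Pulling an arm reveals at most the entries of its row.*

(c) *Any strategy that plays pure rows and sees only the row it played yields a bandit algorithm with regret at most $h_T-V+O(1)$.*

*Proof.* By a change of units, assume that the entries lie in $[-1,1]$. Each column $j$ other than the zero column is a resource with budget $3T$. For each row $i$ and bit $b\in\{0,1\}$ there is an arm $(i,b)$, mapped to row $i$, with
$$r=4-2b,\qquad c_j=3+A(i,j)-2b .$$
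Map the null arm to any fixed row. Part (b) is clear.

Every arm, including the null arm, satisfies $A(i,j)\le(c_j-3)+(4-r)$. Let $t$ be the last round at which the budget holds. Sum this inequality over the first $t$ rounds, and bound later entries by $1$. The final load of column $j$ is then at most
$$3(T-t)+(4t-\mathrm{Rew})+(T-t)=4T-\mathrm{Rew}.$$
This bound also holds for the zero column, so $h_T\le4T-\mathrm{Rew}$.

Applied to a fixed feasible action, this gives $r^*\le4T-V$. Equality is attained by an optimal mixed row with $\Pr[b=1]=V/(2T)$. Part (a) follows.

For (c), let $k_t=2\sum_{s\le t}b_s$, and choose $b_t=1$ exactly when $h_{t-1}-k_{t-1}>T-t-1$. Since $|h_t-h_{t-1}|\le1$, induction gives $h_t-k_t\le T-t$. Hence $k_T\ge h_T$, the budget is never violated, and $\mathrm{Rew}=4T-k_T$.

If $t$ is the last round with $b_t=1$, then
$$k_T<h_{t-1}-(T-t-1)+2\le h_T+4 .$$
If there is no such round, then $k_T=0\le h_T$. So the regret $k_T-V$ is at most $h_T-V+4$. ∎

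In the rest of this section we add one column to the games of §5.2. Its entry lies in $[-1,0]$, does not depend on the row, and identifies the outcome up to the coin sign. Its load never exceeds that of the zero column. It lets a bandit learner follow Lemma 3.

### 7.2 Exponents up to One Half

**Theorem 4.** *For every $\alpha\in(\mathbb L\cap[0,1/2])\cup\{1\}$, some OCOwK instance has exponent $\alpha$ both with full information and with bandit feedback.*

*Proof.* For $\alpha=1$, add $1$ to all entries of the three matrices in §6 and append a zero column. The min-max regret is unchanged, and Lemma 6(a) applies.

Otherwise take the system of Lemma 2 with $\gamma=1$. The learner now bets on the coins: coin$(\xi)$ adds $\tau\xi$ to $G$, and $\chi_\pm=\pm S-G$. Every row reveals $\xi$ through (C4). Apply Lemma 6 to these matrices.

*Upper bound, with bandit feedback.* Choose $\sigma$ by Lemma 3, and draw $\tau$ with mean $\bar\tau=\tanh(\delta S)$. In expectation, a coin $\xi$ multiplies $\cosh(\delta S)e^{-\delta G}$ by
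$$
(\cosh\delta+\bar\tau\xi\sinh\delta)(\cosh\delta-\bar\tau\xi\sinh\delta)\le e^{\delta^2}.
$$
Since $\chi=|S|-G$, we obtain $\mathbb Ee^{\delta(\chi-\delta N)}\le2$. Hence $\mathbb E(\chi-\delta N)^+\le2/\delta$.

Lemma 3 and $V\ge C\nu$ now bound the expected min-max regret by $2/\delta+T\beta(\delta)+4L$. Lemmas 2(a) and 6(c) give $R_T\le T^{\alpha+o(1)}$.

*Lower bound, with full information.* We may assume $\alpha>0$. Take the scenario of Lemma 2(b) with independent fair coins. The row with $\sigma=0$ and $\tau S=|S|$ has $\chi=0$, so Lemma 4 applies.

Every learner has $\mathbb EG=0$, while $\mathbb E|S|\ge\sqrt{N/2}$ by Khintchine's inequality. By Lemmas 4 and 6(a),
$$\sqrt{N/2}\le\sqrt N/64+(2|w|+1)R_T .$$
Hence $R_T\ge T^{\alpha-o(1)}$. ∎

**Corollary 1.** *In either feedback model, no algorithm can decide whether a given OCOwK instance has exponent $0$ or $1/3$, even when promised that one of the two holds.*

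*Proof.* Given a Turing machine, let $\theta_n=1$ if it halts within $n$ steps, and $\theta_n=0$ otherwise. With $\gamma=k=1$, the instance above is computable from the machine. Its exponent is $1/3$ if the machine halts and $0$ if it does not. ∎

### 7.3 Exponents between One Half and Two Thirds

A knapsack learner sees all of its own loads, so the construction of §6 would reveal the coins. We therefore hide them in the benchmark.

**Theorem 5.** *For every $\alpha\in\mathbb L\cap[1/2,2/3]$, some OCOwK instance has exponent $\alpha$ with bandit feedback.*

*Proof.* Take the system of Lemma 2 with $\gamma=2$. Add a register $Z$ and two outcomes without a type, which add $1$ and $-1$ to $Z$. A coin round adds $\tau$ to $G$, and $\chi_\pm=\pm(G-Z)$.

Each row also carries a *mode*, open or blind. We use the following counts.

- $W$ is the number of rounds that are neither coins nor idle.
- $W_b$ and $N_b$ are the parts of $W$ and $N$ played in blind mode.
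- $S_o$ is the sum of the coins played in open mode.

Put $H=\Gamma W_b-N_b$. Add $H$ to column (C2), keeping the original definition of $\nu$, and add the two columns
$$\text{(C5)}\qquad \pm2(S_o-Z)-2N_b+H .$$
The registers $X,Y,Z,p$ change only in rounds counted by $W$. Choose the constant $\Gamma$ so large that their total contribution to any column is at most $\Gamma W/5$ in absolute value.

An open row reveals a coin through (C5), while a blind row reveals nothing about its sign. Apply Lemma 6 to these matrices.

*Upper bound.* Choose $\sigma$ by Lemma 3 and $\tau$ by Lemma 5(a). Choose the mode by exponential weights so as to minimize $H$, but play open whenever Lemma 5(a) calls for an inspection. Such an override raises $H$ only in a coin round, and then by at most $1$. So
$$
H'=\bigl(H-\min\{0,\Gamma W-N\}\bigr)^+\quad\text{satisfies}\quad \mathbb EH'=O(\sqrt T+\delta^{-2}\ln^2T).
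$$
Note that $H\le H'$. A fixed mixed row that is blind with probability $\theta$ has $H=\theta(\Gamma W-N)$. Its larger column in (C5) is at least $2|S-Z|+\theta(\Gamma W-5N)$. We distinguish two cases.

Suppose $\Gamma W\ge5N$. Then
$$V\ge\max\{C\nu,\,2|S-Z|\}\ge\nu+|S-Z|.$$
The learner's columns (C1), (C2) and (C5) are at most $V+H'$, because $|S_o-Z|-N_b\le|S-Z|$. By Lemma 3, (C3) is at most $V+4L$. Since $\chi\le|S-Z|+|S-G|$, the same lemma bounds (C4) by $V+(|S-G|-\delta N)^++T\beta(\delta)+2L$.

Suppose $\Gamma W<5N$. Then $X,Y,Z,p$ contribute at most $N$ in absolute value to any column, and
$$V\ge C\bigl(N-\phi^\top(X+Y)\bigr)+\min\{0,\Gamma W-N\}\ge(C-2)N\ge3N .$$
The learner's column (C2) is at most $V+H'$. Every other column is at most $3N+H'$.

In both cases, Lemma 5(a) gives
$$\mathbb E[h_T-V]=O\bigl(\sqrt T+\delta^{-2}\ln^2T+T\beta(\delta)\bigr).$$
By Lemmas 2(a) and 6(c), $R_T\le T^{\alpha+o(1)}$.

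*Lower bound.* Fix an algorithm, and let $R$ be one plus its worst expected regret. By Lemma 6(a), $R$ bounds its expected min-max regret. Take the scenario of Lemma 2(b).

If Nature idles after the coins, a blind row shows that $V\le(C-1)N$. The learner's column (C2) equals $CN-N_b$. So it plays at most $R$ coin rounds in open mode in expectation, and Lemma 5(b) applies.

In the full scenario, Nature uses the $N$ rounds after the coins to move $Z$ to $S$. From then on $\chi=|S-G|$. The fixed open mixed row with $\sigma=0$ and $\mathbb E\tau=S/N$ makes every column nonpositive at every checkpoint. Hence Lemma 4 applies. We obtain (4) again, and so $R\ge T^{\alpha-o(1)}$. ∎

*Proof of Theorem 1.* Theorem 2 excludes all other exponents. Theorem 4 gives (a), Theorems 4 and 5 give (b), and Theorem 3 gives (c). The sizes of the instances depend only on $D$ and $K$, which Lemma 2 bounds by absolute constants. ∎

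## 8 Conclusion

We determined the regret exponents of finite knapsack problems under full information and under bandit feedback. We also determined the exponents of at least $1/2$ for finite matrix games in which SP-regret and individual regret are controlled together. In each case there is a gap below $1$, and beneath the gap every limit computable number in the range occurs. These problems therefore admit no classification into finitely many rates.

Several questions remain open. Our rates are sharp only up to factors $T^{o(1)}$. We do not know which exponents below $1/2$ occur for matrix games. Our instances use a constant but large number of resources, and problems with one or two resources may have a much shorter list of exponents.
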